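# Agnostic Active Learning Improves on the ERM Guarantee for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the realizable case, active learning of a VC class is known to need asymptotically fewer labels than passive learning, for every nontrivial distribution. Balcan, Hanneke and Vaughan left open whether a guarantee of this generality survives label noise. Hanneke showed that it cannot hold against arbitrary passive algorithms, and asked whether it holds against reasonable ones, such as empirical risk minimization (ERM).

We study the agnostic setting, with no assumptions on the distribution. Let $M(\epsilon,\delta)$ be the exact number of random examples after which, with probability $1-\delta$, every hypothesis that fits the sample as well as a fixed optimal classifier has excess risk at most $\epsilon$. This is the quantity that the standard analyses of ERM bound from above. Our main result is that every VC class has a proper active learner that reaches excess risk $2\epsilon$ with $o(M(\epsilon,\delta))$ labels, for every distribution on which $M$ is unbounded. A matching statement holds in expectation. We also show that under bounded noise every passive algorithm can be improved in this way, when both learners are judged by their worst case over the noise.

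**Keywords:** active learning, activized learning, agnostic case, empirical risk minimization, selective classification, bounded noise, label complexity

## 1. Introduction

**Active learning** lets the learner choose which examples of an unlabeled sample will be labeled. Its cost is the *label complexity*, the number of labels needed to reach a given excess risk. A basic question is whether this freedom always pays off: for each fixed distribution, is the active label complexity of smaller order than the passive one as the excess risk tends to zero?

In the realizable case the answer is positive for every VC class. Balcan, Hanneke and Vaughan [2] proved this for a learner that knows the marginal distribution, and left the extension to noisy labels open. Hanneke [9] removed the dependence on the marginal by constructing a **universal activizer**. This is a procedure that turns any passive algorithm into an active one whose label complexity is of smaller order on every nontrivial distribution. Yang and Hanneke [19] extended the result to uniform classification noise.

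Under general noise there need not be a universal activizer, since a passive algorithm may read the target from the noise rate [9, Section 6]. Hanneke therefore asked whether reasonable passive learners can be activized in the agnostic case. He conjectured that this is so for some ERM algorithm, so that the extensive theory of ERM would carry over to active learning with strict improvements.

The known results for noisy labels give less than this. Disagreement-based algorithms [1, 4, 16] gain only when the disagreement region is small, and for many classes it does not shrink. Hanneke [9] improved on the known upper bounds for ERM under a Tsybakov-type condition. Hanneke and Yang [12] and Hanneke [10] proved improvements for all VC classes in the minimax sense. In [10] the leading term is $d\beta^2/\epsilon^2$, against the passive $d\beta/\epsilon^2$, where $d$ is the VC dimension and $\beta$ is the optimal risk. For a fixed distribution this is a constant factor between two worst-case bounds, and ERM may be much faster than both. Instance-dependent bounds were given in [14], without a guarantee of strict asymptotic improvement for every distribution.

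We compare active learning with the **ERM guarantee** $M(\epsilon,\delta)$ of the distribution at hand (Definition 2.1). It is the exact sample size from which on, with probability $1-\delta$, every hypothesis $h$ satisfying
$$\hat R(h)\le \hat R(f^*) \tag{1}$$
has excess risk at most $\epsilon$. Here $\hat R$ is the empirical risk and $f^*$ is an optimal classifier. The standard analyses of ERM, by uniform convergence, margin conditions or local Rademacher complexities [8, 15, 17], use only (1). They are therefore upper bounds on $M$. In the realizable case, $M$ is the sample complexity of the worst consistent learner.

Our main contribution (Theorem 11 and Corollary 12) is a proper active learner, called Active-LS, whose label complexity satisfies
$$\Lambda(2\epsilon,\delta)=o\big(M(\epsilon,\delta)\big)$$
for every VC class and every distribution on which $M$ is unbounded. There is no noise condition and no condition on the disagreement coefficient. The optimal classifier need not be unique, or even belong to the class. Hence every bound for ERM that is proved from (1), under any assumptions, is strictly improved by one active learner that does not know these assumptions.

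This answers the question of [2, 9] for the ERM guarantee. The literal conjecture of [9] concerns one exact minimizer, which may do better than (1) implies, and we do not claim that statement.

Our second contribution (Theorem 13) is a universal activizer for **bounded noise**, where label complexity is measured for a fixed marginal and target and in the worst case over the noise. With zero noise it recovers the theorem of [9].

Active-LS labels a large sample almost for free, using selective classifiers built with the shattering technique of [9]. There are $d+1$ such classifiers, and the learner does not know which one to trust. In the realizable case it could train a candidate with each and compare the candidates. Under general noise, one such comparison can cost far more than $M$ (Example 1). Our main new tool is a local search over decreasing scales, whose selection error depends only on the distance between its own output and $f^*$. A hypothesis for which this error matters has a good chance of satisfying (1) on a passive sample, so $M$ already accounts for it.

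## 2. Definitions

Let $\mathcal X$ be a domain, and let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{\pm1\}$ with VC dimension $1\le d<\infty$. We make the customary measurability assumptions. Examples $(X,Y)$ are drawn from an unknown distribution $P$ with marginal $D$, and $S_m$ denotes a sample of $m$ independent examples.

The risk of a classifier $g$ is $R(g)=P(g(X)\ne Y)$, and its empirical risk on a sample $S$ is $\hat R(g,S)$. We write
$$\operatorname{ex}(g)=R(g)-\inf_{h\in\mathcal H}R(h),\qquad \rho(g,g')=D(g\ne g'),\qquad B(f,r)=\{h\in\mathcal H:\rho(h,f)\le r\}.$$

A classifier is *optimal* if it lies in the $\rho$-closure of $\mathcal H$ and has zero excess risk. A VC class is totally bounded, so its closure is compact, and $R$ is 1-Lipschitz in $\rho$. This gives the first of the following facts. The second follows from the Borel–Cantelli lemma.

- **(F1)** Optimal classifiers exist. For every $u>0$ there is an $s>0$ such that each $h\in\mathcal H$ with $\operatorname{ex}(h)\le s$ is within distance $u$ of an optimal classifier.
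- **(F2)** If $\rho(h_l,f)\le2^{-l}$ for all $l$, then almost every $x$ satisfies $h_l(x)=f(x)$ for all large $l$.

Throughout, $f^*$ is any fixed optimal classifier.

**Definition 2.1 (ERM Guarantee).** For a sample $S$, let
$$W(S)=\sup\{\operatorname{ex}(h):h\in\mathcal H,\ \hat R(h,S)\le\hat R(f^*,S)\},$$
with $\sup\emptyset=0$. Let $M(\epsilon,\delta)$ be the least $m_0$ such that $\Pr(W(S_m)>\epsilon)\le\delta$ for all $m\ge m_0$. Let $M(\epsilon)$ be the least $m_0$ such that $\mathbb E\,W(S_m)\le\epsilon$ for all $m\ge m_0$.

Both quantities are finite, by uniform convergence.

An active learner with budget $n$ may draw any finite number of examples with hidden labels. It requests at most $n$ of these labels and returns a classifier $\hat h_n$. It knows $\mathcal H$ and $n$, but not $P$, $\epsilon$ or $\delta$. It is *proper* if $\hat h_n\in\mathcal H$.

**Definition 2.2 (Label Complexity).** Let $\Lambda(\epsilon,\delta)$ be the least $n_0$ such that $\Pr(\operatorname{ex}(\hat h_n)>\epsilon)\le\delta$ for all $n\ge n_0$. Define $\Lambda(\epsilon)$ in the same way, with the requirement $\mathbb E\operatorname{ex}(\hat h_n)\le\epsilon$.

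A *selective classifier* [6] either predicts a label or abstains. Its *abstain rate* is the $D$-mass of the points on which it abstains. Adapting [18], we call it *pointwise-competitive* if it agrees with $f^*$ at almost every point on which it predicts.

Constants $c>0$ and $n_0$ may depend on $\mathcal H$, $P$, $f^*$ and the parameters fixed in a statement. They never depend on $n$, $t$, $\epsilon$ or $\delta$. An event has *overwhelming probability* if it fails with probability at most $e^{-cn}$ for all $n\ge n_0$.

## 3. Convergence Bounds and Relabeling

We use a standard localized convergence bound. It follows from the expectation bound of [8, Theorem 3.1] and Talagrand's inequality [3].

**Lemma 1 ([8, 3]).** *There is a universal constant $C$ such that the following holds for all $r\in(0,1]$ and $t\ge1$, with $A=d\ln(e/r)+t$. With probability at least $1-e^{-t}$, all $h,h'\in\mathcal H$ with $\rho(h,h')\le r$ satisfy*
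$$\big|\hat R(h,S_m)-\hat R(h',S_m)-R(h)+R(h')\big|\le C\Big(\sqrt{\frac{rA}{m}}+\frac Am\Big).$$

The next lemma goes in the opposite direction. It is an application of Le Cam's inequality and is proved in the Appendix.

**Lemma 2.** *If $h\in\mathcal H$ and $0<\operatorname{ex}(h)\le1/2$, then*
$$\Pr\big(\hat R(h,S_m)\le\hat R(f^*,S_m)\big)\ge\frac14\exp\Big(-\frac{4m\operatorname{ex}(h)^2}{\rho(h,f^*)}\Big).$$

Labels supplied by a pointwise-competitive classifier can only favor $f^*$. This observation is used by Hsu [13] and by Gelbhart and El-Yaniv [7], and we need it for individual samples.

**Lemma 3.** *Let $S'$ be obtained from $S$ by replacing some labels with those of $f^*$. For every classifier $g$,*
$$\hat R(g,S)-\hat R(f^*,S)\le\hat R(g,S')-\hat R(f^*,S').$$

**Proof.** At a relabeled point $x$, the loss of $g$ minus the loss of $f^*$ is $\mathbb 1\{g(x)\ne f^*(x)\}$. No label gives a larger difference. ∎

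## 4. A Selective Classifier Based on Shattering

A set $V\subseteq\mathcal H$ *shatters* a tuple in $\mathcal X^k$ if it realizes all $2^k$ labelings of the tuple. In particular, $V$ shatters the empty tuple if and only if $V\ne\emptyset$. For each $k\in\{0,\dots,d\}$ we draw $n$ independent tuples from $D^k$, once and for all. Let $\operatorname{sh}_k(V)$ be the fraction of them that $V$ shatters, and let $V_{x,y}=\{h\in V:h(x)=y\}$.

> **Strategy 1: The selective classifier $\sigma_{k,V}$**
>
> **Input:** a point $x$.
>
> 1. Call a label $y$ *supported* if $\operatorname{sh}_k(V_{x,y})\ge\operatorname{sh}_k(V)/2$.
> 2. If exactly one label is supported, predict it. Otherwise, abstain.

For $k=0$ this classifier abstains exactly on the disagreement region of $V$. The construction for larger $k$, and the argument in the next lemma, are due to Hanneke [9]. We give a proof because we need the statement to hold for all neighborhoods of $f^*$ at once.

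**Lemma 4.** *There are $\kappa\in\{0,\dots,d\}$ and $u_0>0$ such that for every $\alpha>0$ there is a $u\in(0,u_0]$ with the following property. With overwhelming probability over the tuples, every $V\subseteq\mathcal H$ that contains $B(f^*,r)$ for some $r>0$ satisfies:*

1. *if $V\subseteq B(f^*,u_0)$, then $\sigma_{\kappa,V}$ is pointwise-competitive;*
2. *if $V\subseteq B(f^*,u)$, then the abstain rate of $\sigma_{\kappa,V}$ is at most $\alpha$.*

*All constants depend only on $\mathcal H$, $D$, $f^*$ and $\alpha$.*

**Proof.** Let $p_k(r)$ be the $D^k$-mass of the tuples shattered by $B(f^*,r)$, and let $p_k=\lim_{r\downarrow0}p_k(r)$. We have $p_0=1$ and $p_{d+1}=0$. Let $\kappa$ be the least $k$ with $p_{k+1}=0$, and put $p=p_\kappa>0$.

Call a $\kappa$-tuple a *core tuple* if $B(f^*,r)$ shatters it for every $r>0$. The core tuples have mass $p$. Choose $u_0$ with $p_\kappa(u_0)\le1.1p$, and choose $u\le u_0$ with $p_{\kappa+1}(u)\le\alpha p/10$. For a $\kappa$-tuple $z$, let
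$$\varphi(z)=D\{x:B(f^*,u)\text{ shatters }(z,x)\},$$
whose mean is $p_{\kappa+1}(u)$. By Hoeffding's inequality, the following hold with overwhelming probability:

- at least a $0.9p$ fraction of the drawn $\kappa$-tuples are core tuples;
- $\operatorname{sh}_\kappa(B(f^*,u_0))\le1.2p$;
- the average of $\varphi$ over the drawn $\kappa$-tuples is at most $\alpha p/5$.

Fix a core tuple and a labeling of it. This labeling is realized by hypotheses $h_l$ with $\rho(h_l,f^*)\le2^{-l}$, and these belong to $V$ for large $l$. By (F2), for almost every $x$ they belong to $V_{x,f^*(x)}$ for large $l$. Only finitely many tuples and labelings are involved. Thus, for almost every $x$, the set $V_{x,f^*(x)}$ shatters all the drawn core tuples. If $V\subseteq B(f^*,u_0)$, such an $x$ satisfies
$$\operatorname{sh}_\kappa(V_{x,f^*(x)})\ge0.9p\ge\tfrac34\operatorname{sh}_\kappa(V).$$
The label $f^*(x)$ is therefore supported, which proves part 1.

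If the classifier abstains at such an $x$, the other label is supported as well. The fraction of drawn tuples shattered by both $V_{x,1}$ and $V_{x,-1}$ is then at least
$$\big(\tfrac34+\tfrac12-1\big)\operatorname{sh}_\kappa(V)\ge p/5.$$
For each of these tuples $z$, the set $V$ shatters $(z,x)$. When $V\subseteq B(f^*,u)$, integrating over $x$ shows that $p/5$ times the abstain rate is at most the average of $\varphi$. This proves part 2. ∎

The index $\kappa$ is unknown to the learner. The following example shows the difficulty in training one candidate for each index and then comparing the candidates.

**Example 1.** Let $\mathcal H=\{f^*,h,h'\}$. Suppose that $h$ differs from $f^*$ on a set of mass $r$ where the labels are fair coins. Suppose that $h'$ differs from $f^*$ on a disjoint set of mass $3\epsilon$ where $Y=f^*(X)$. Then $h$ is optimal, $h'$ has excess risk $3\epsilon$, and $M(\epsilon,\delta)=O(\ln(1/\delta)/\epsilon)$. At a random point where $h$ and $h'$ disagree, $h$ is correct with probability $1/2+O(\epsilon/r)$. Comparing them on such points takes order $r^2/\epsilon^2$ labels.

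## 5. Active-LS

Active-LS (active local search) is given in Strategy 2. Its parameters are
$$r_j=32^{-j},\qquad J=\lceil\log_{32}n^2\rceil,\qquad n_j=\Big\lceil\frac{4^{-j}n}{16(d+2)}\Big\rceil,\qquad \alpha_i=\frac{4^{-i}}{4(d+1)}.$$
Besides the tuples of Section 4, it uses a pool $U$ of $n^7$ examples and samples $T_{k,i}$ of $2^in$ examples each. All of these are independent, and their labels are hidden. Let $\hat\rho$ be the empirical version of $\rho$ on $U$, and let $\hat B(g,r)=\{h\in\mathcal H:\hat\rho(h,g)\le r\}$.

The *gain* of $g'$ over $g$ is $R(g)-R(g')$. To estimate it at level $j$, the learner draws $n_j$ points uniformly, with replacement, from the points of $U$ on which $g\ne g'$. It requests their labels and multiplies the average loss difference by $\hat\rho(g,g')$. If there are no such points, the estimate is zero.

> **Strategy 2: Active-LS**
>
> **Input:** a budget $n$ and a class $\mathcal H$ of VC dimension $d$.
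>
> **Initialize:** Request the labels of $\lceil n/4\rceil$ fresh examples and store this sample. Let $h_0$ minimize the empirical risk on it. Set $i_0=\dots=i_d=1$.
>
> **For each level $j=1,\dots,J$:**
>
> 1. Set $g_0=h_{j-1}$. For $s=0,\dots,7$:
>    - For each stored sample, take a minimizer of its empirical risk over $\hat B(g_s,r_j)$. Call it a *proposal*, and estimate its gain over $g_s$.
>    - Count $g_s$ itself as a proposal with estimated gain zero.
>    - Let $g_{s+1}$ be a proposal with the largest estimated gain, and let $\gamma_s$ be that estimate.
> 2. Choose $s\in\{0,\dots,7\}$ with the **smallest** $\gamma_s$. Set $h_j=g_s$ and $V_j=\hat B(h_j,r_j)$.
> 3. For $k=0,\dots,d$, put $i=i_k$ and test $\sigma_{k,V_j}$ on $n$ fresh points. If it abstains on at most $\alpha_in/2$ of them:
>    - Label $T_{k,i}$ with the predictions of $\sigma_{k,V_j}$.
>    - Request the labels at its abstentions, up to a cap of $\alpha_i2^in$ requests. Label any further abstentions arbitrarily.
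>    - Store the resulting sample and increase $i_k$ by one.
>
> **Output:** $\hat h=h_J$.

Step 2 keeps the starting point of the least productive move. No proposal in the whole ball $V_j$ improves much on that point, and all later levels stay well inside $V_j$.

**Definition 5.1.** The pool is *accurate* if, for all $h,h'\in\mathcal H$, the empirical values on $U$ of $\rho(h,h')$ and of $R(h)-R(h')$ are within $n^{-3}$ of the true values. For $t\ge1$, let $\mathcal E_t$ be the event that:

- the pool is accurate;
- $\operatorname{ex}(h_0)\le C_1\sqrt{t/n}$;
- every gain estimate at every level $j$ has error at most $\xi_j=C_112^{-j}\sqrt{t/n}$.

**Lemma 5.** *There are $C_1,c,n_0$, depending only on $d$, such that for $n\ge n_0$, Active-LS requests at most $n$ labels, the pool is accurate with probability at least $1-e^{-cn}$, and $\Pr(\mathcal E_t)\ge1-3e^{-t}$ for $1\le t\le cn$.*

The proof is in the Appendix. For $n<n_0$ the learner returns an arbitrary member of $\mathcal H$. We assume below that $n\ge128$, so that $n^{-3}\le r_J/4$.

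**Lemma 6.** *Suppose that the pool is accurate. If a classifier $f$ and a level $j$ satisfy $\rho(\hat h,f)\le r_j/4$, then*
$$B(f,r_j/4)\subseteq V_j\subseteq B(f,2r_j).$$

**Proof.** At most seven moves lead from $h_{l-1}$ to $h_l$. Hence
$$\hat\rho(h_j,\hat h)\le7\sum_{l>j}r_l\le r_j/4.$$
If $h\in B(f,r_j/4)$, then $\rho(h,\hat h)\le r_j/2$. So $\hat\rho(h,\hat h)\le3r_j/4$, and $h\in V_j$. If $h\in V_j$, then $\hat\rho(h,\hat h)\le5r_j/4$. So $\rho(h,\hat h)\le3r_j/2$, and $\rho(h,f)\le2r_j$. ∎

The next lemma needs only one good proposal at each level. The other stored samples may be labeled arbitrarily.

**Lemma 7.** *Suppose that $\mathcal E_t$ holds.*

1. *For all $j$, we have $\operatorname{ex}(h_j)\le2C_1\sqrt{t/n}$.*
2. *Let $1\le a\le b\le J$. Suppose that at each level $j\in[a,b]$, one of the proposals computed at $h_j$ has excess risk at most $w$. Then*
$$\operatorname{ex}(\hat h)\le\tfrac87w+C_18^{a-b}\sqrt{t/n}.$$

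**Proof.** At level $j$, we have $\gamma_s\ge0$ and
$$\operatorname{ex}(g_s)-\operatorname{ex}(g_{s+1})\ge\gamma_s-\xi_j. \tag{2}$$
It follows that
$$\operatorname{ex}(h_j)\le\operatorname{ex}(h_{j-1})+7\xi_j. \tag{3}$$
Summing (3) over the levels gives part 1.

Now sum (2) over $s=0,\dots,7$. Since $\operatorname{ex}(g_8)\ge0$, we get $\min_s\gamma_s\le\operatorname{ex}(h_{j-1})/8+\xi_j$. Every proposal computed at $h_j$ has estimated gain at most this minimum. Thus, for $j\in[a,b]$,
$$\operatorname{ex}(h_j)\le w+\tfrac18\operatorname{ex}(h_{j-1})+2\xi_j.$$
We iterate this from $a$ to $b$, bound $\operatorname{ex}(h_{a-1})$ by part 1, and apply (3) after level $b$. This gives
$$
\begin{aligned}
\operatorname{ex}(\hat h)&\le\tfrac87w+8^{a-b-1}\operatorname{ex}(h_{a-1})+2\sum_{j=a}^b8^{j-b}\xi_j+7\sum_{j>b}\xi_j\\
&\le\tfrac87w+C_1\sqrt{t/n}\,\big(2\cdot8^{a-b-1}+4\cdot8^{-b}+8^{-b}\big).
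\end{aligned}
$$
Since $a\ge1$, the last bracket is at most $8^{a-b}$. ∎

As a first application, Active-LS converges faster than $1/\sqrt n$. ERM is known to have this property [11]; see also [15]. We need a version with a tail bound, to cover runs that end far from $f^*$.

**Lemma 8.** *For every $\zeta>0$ there are $c,n_0$ such that the following holds for $n\ge n_0$ and $1\le t\le cn$. With probability at least $1-4e^{-t}$, the event $\mathcal E_t$ holds and $\operatorname{ex}(\hat h)\le\zeta\sqrt{t/n}$.*

**Proof.** Apply Lemma 1 to the initial sample, with $r=4r_a$. Put $A_0=d\ln(e/r)+1$. For $1\le t\le cn$, the bound of that lemma is at most
$$C\big(2\sqrt{rA_0}+4A_0\sqrt c\big)\sqrt{t/n}.$$
Choose $a$ large, and then $c$ small, so that this is at most $w=(\zeta/4)\sqrt{t/n}$. Choose $b\ge a$ with $C_18^{a-b}\le\zeta/2$, and let $n$ be so large that $b\le J$. We work on the intersection of $\mathcal E_t$ with the event of Lemma 1.

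By Lemma 7, $\operatorname{ex}(\hat h)\le2C_1\sqrt c$. After decreasing $c$, (F1) gives an optimal $f$ with $\rho(\hat h,f)\le r_b/4$. By Lemma 6, for each $j\in[a,b]$ the set $V_j$ has diameter at most $r$ and contains hypotheses of arbitrarily small excess risk. The proposal of the initial sample over $V_j$ therefore has excess risk at most $w$. Part 2 of Lemma 7 completes the proof. ∎

## 6. From Selective Classification to Agnostic Active Learning

We now show that if Active-LS ends close to $f^*$, then within a constant number of levels it has stored a large sample to which Lemma 3 applies. Let $\kappa$ and $u_0$ be as in Lemma 4, and fix $I_0\ge1$ with $2r_{I_0}\le u_0$.

**Lemma 9.** *For every $I\ge I_0$ there is a level $a$ such that the following holds with overwhelming probability. If $\rho(\hat h,f^*)\le r_a/4$, then $T_{\kappa,I}$ is labeled and stored before level $a$, the selective classifier used for it is pointwise-competitive, and the cap on its requests is not exceeded. All constants depend only on $\mathcal H$, $D$, $f^*$ and $I$.*

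**Proof.** Take $u$ from Lemma 4 with $\alpha=\alpha_I/4$. Choose $j_1\ge1$ with $2r_{j_1}\le u$, and put $a=j_1+I$. For large $n$ we have $a\le J$.

Consider an execution of step 3 with $k=\kappa$ and $i\le I$. Given the past, the test points and $T_{\kappa,i}$ are fresh. By Hoeffding's inequality and a union bound over the levels, with overwhelming probability all such executions behave as follows:

- if the abstain rate is at most $\alpha_i/4$, the test is passed;
- if it exceeds $3\alpha_i/4$, the test is failed;
- if it is at most $3\alpha_i/4$, the cap is not exceeded.

Assume also that the pool is accurate and that the event of Lemma 4 holds.

If $\rho(\hat h,f^*)\le r_a/4$, then Lemma 6 applies with $f=f^*$ at all levels $j\le a$. At each of the $I$ levels $j_1,\dots,a-1$, the abstain rate of $\sigma_{\kappa,V_j}$ is thus at most $\alpha_I/4$. So $i_\kappa$ increases at each of them, unless it already exceeds $I$. Hence $T_{\kappa,I}$ is stored at some level $j<a$. Its test was passed, so its cap is not exceeded.

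The counter rises at most once per level, so $j\ge I\ge I_0$. Therefore $V_j\subseteq B(f^*,u_0)$, and $\sigma_{\kappa,V_j}$ is pointwise-competitive. ∎

In the next lemma, $W(T_{\kappa,I})$ is computed with the true labels of $T_{\kappa,I}$, most of which the learner never sees.

**Lemma 10.** *For every $I\ge I_0$ and $\zeta>0$ there are $c,n_0$ such that, for $n\ge n_0$ and $1\le t\le cn$, with probability at least $1-5e^{-t}$,*
$$\operatorname{ex}(\hat h)\le\frac87W(T_{\kappa,I})+\zeta\sqrt{\frac{t\,\rho(\hat h,f^*)}{n}}. \tag{4}$$

**Proof.** Let $a$ be given by Lemma 9. Since $8>\sqrt{32}$, there is a $b_0\ge a$ such that
$$C_18^{a-b}\le\zeta\sqrt{r_{b+1}/4}\qquad\text{for all }b\ge b_0. \tag{5}$$
We work on the event of Lemma 9 and the event of Lemma 8, the latter applied with $\zeta\sqrt{r_{b_0}/4}$ in place of $\zeta$. For small enough $c$, their intersection has probability at least $1-5e^{-t}$. Let $n$ be so large that $J>b_0$ and $n\ge\zeta^{-2}$, and write $\rho=\rho(\hat h,f^*)$. There are three cases.

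*Case 1: $\rho>r_{b_0}/4$.* Lemma 8 gives (4) directly.

*Case 2: $\rho\le r_J/4$.* Here $\rho\le n^{-2}$, so $\operatorname{ex}(\hat h)\le\rho\le\sqrt\rho/n\le\zeta\sqrt{t\rho/n}$.

*Case 3: $r_{b+1}/4<\rho\le r_b/4$ for some $b$ with $b_0\le b<J$.* By Lemma 9, a version $T'$ of $T_{\kappa,I}$ is stored before level $a$. Almost surely, each of its labels is either the true label or the label of $f^*$.

Fix $j\in[a,b]$, and let $g$ be the proposal of $T'$ over $V_j$. By Lemma 6, $V_j$ contains $B(f^*,r_j/4)$. By (F2), this ball almost surely contains a hypothesis that agrees with $f^*$ on all points of $T_{\kappa,I}$. Thus $\hat R(g,T')\le\hat R(f^*,T')$. By Lemma 3, the same inequality holds with the true labels, so $\operatorname{ex}(g)\le W(T_{\kappa,I})$. Part 2 of Lemma 7 and (5) now give (4). ∎

It remains to remove the last term of (4), which we do with Lemma 2.

**Theorem 11.** *Let $\mathcal H$ be a VC class, let $P$ be any distribution, and let $f^*$ be any optimal classifier. For every $K\ge1$ there are $c,n_0$ such that, for all $n\ge n_0$, the output of Active-LS satisfies the following.*

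1. *For all $\epsilon>0$ and $\delta\in(0,1/8]$ with $M(\epsilon,\delta)\le Kn$,*
$$\Pr\big(\operatorname{ex}(\hat h)>2\epsilon\big)\le\delta/2+e^{-cn}.$$
2. $\displaystyle\mathbb E\operatorname{ex}(\hat h)\le32\sup_{m\ge Kn}\mathbb E\,W(S_m)+e^{-cn}.$

**Proof.** Choose $I\ge I_0$ with $2^I\ge K$, and put $\zeta^2=2^{-I}/204$. Let $c\le1$ and $n_0\ge1/c$ be valid in Lemma 10 for both $I$ and $I+1$. The variables $W_1=W(T_{\kappa,I})$ and $W_2=W(T_{\kappa,I+1})$ are independent. They are distributed as $W(S_m)$ for $m=2^In$ and $m=2^{I+1}n$, respectively. Suppose that
$$\Pr(W_1>\epsilon)\le\delta,\qquad\Pr(W_2>\epsilon)\le\delta,\qquad0<\delta\le1/8. \tag{6}$$

Consider any fixed $h\in\mathcal H$ with $\epsilon<\operatorname{ex}(h)\le1/2$. If $h$ satisfies (1) on $T_{\kappa,I}$, then $W_1>\epsilon$. Lemma 2 and (6) therefore give
$$\frac{\operatorname{ex}(h)^2}{\rho(h,f^*)}\ge\frac{\ln(1/(4\delta))}{4\cdot2^In}\ge\frac{\ln(1/\delta)}{12\cdot2^In}. \tag{7}$$
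This is a deterministic property of all such $h$, so it may be applied to $\hat h$.

Let $t=\min\{3\ln(1/\delta),cn\}$. Except with probability
$$10e^{-t}+\delta^2\le10\delta^3+\delta^2+10e^{-cn}\le\delta/2+10e^{-cn},$$
inequality (4) holds for both $I$ and $I+1$, and $\min\{W_1,W_2\}\le\epsilon$. Suppose that this happens and that $\operatorname{ex}(\hat h)>2\epsilon$. Then $\frac87\epsilon<\frac47\operatorname{ex}(\hat h)$, and (4) gives
$$\operatorname{ex}(\hat h)<\tfrac73\,\zeta\sqrt{t\,\rho(\hat h,f^*)/n}.$$
Since $t\le n$, this implies $\operatorname{ex}(\hat h)<1/2$. It also implies
$$\frac{\operatorname{ex}(\hat h)^2}{\rho(\hat h,f^*)}<\frac{17\zeta^2\ln(1/\delta)}{n}=\frac{\ln(1/\delta)}{12\cdot2^In},$$
which contradicts (7). We have shown that (6) implies
$$\Pr\big(\operatorname{ex}(\hat h)>2\epsilon\big)\le\delta/2+10e^{-cn}. \tag{8}$$
The condition $M(\epsilon,\delta)\le Kn$ implies (6). The factor 10 is absorbed by decreasing $c$ and increasing $n_0$, which proves part 1.

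For part 2, let $\pi(\epsilon)=\Pr(W_1>\epsilon)+\Pr(W_2>\epsilon)$. For every $\epsilon>0$,
$$\Pr\big(\operatorname{ex}(\hat h)>2\epsilon\big)\le8\pi(\epsilon)+10e^{-cn}.$$
This is trivial if $\pi(\epsilon)\ge1/8$. Otherwise it follows from (8) by letting $\delta$ decrease to $\pi(\epsilon)$. Integrating over $\epsilon\in(0,1/2)$ gives
$$\mathbb E\operatorname{ex}(\hat h)\le16(\mathbb EW_1+\mathbb EW_2)+10e^{-cn},$$
and we absorb the factor 10 as before. ∎

**Corollary 12.** *For every VC class, every distribution and every optimal $f^*$, the label complexity of Active-LS satisfies the following as $\epsilon\to0$.*

1. *If $\delta\in(0,1/8]$ and $M(\epsilon,\delta)\to\infty$, then $\Lambda(2\epsilon,\delta)=o(M(\epsilon,\delta))$.*
2. *If $M(\epsilon)/\ln(1/\epsilon)\to\infty$, then $\Lambda(33\epsilon)=o(M(\epsilon))$.*

**Proof.** For each $K$, Theorem 11 gives
$$\Lambda(2\epsilon,\delta)\le1+\max\Big\{n_0,\frac{\ln(2/\delta)}c,\frac{M(\epsilon,\delta)}K\Big\},\qquad
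\Lambda(33\epsilon)\le1+\max\Big\{n_0,\frac{\ln(1/\epsilon)}c,\frac{M(\epsilon)}K\Big\}.$$
In both cases the upper limit of the ratio $\Lambda/M$ is at most $1/K$, and $K$ is arbitrary. ∎

Part 2 is the form of improvement required of an activizer in [9]. That definition also allows a constant factor in $\epsilon$, and it exempts distributions whose passive label complexity is polylogarithmic.

## 7. A Reduction from Active to Passive Learning under Bounded Noise

Fix a marginal $D$, a target $f^*\in\mathcal H$ and a number $\eta<1/2$. Let $\mathcal P$ be the set of distributions with marginal $D$ that satisfy $P(Y\ne f^*(X)\mid X)\le\eta$. Under each of them, every classifier $g$ satisfies
$$\operatorname{ex}(g)\ge(1-2\eta)\rho(g,f^*). \tag{9}$$
For a passive algorithm $\mathcal A$, which may be randomized and improper, let
$$e_{\mathcal A}(m)=\sup_{P\in\mathcal P}\mathbb E\operatorname{ex}(\mathcal A(S_m)).$$

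Because of (9), candidates can now be compared directly. Strategy 3 does so by a variant of the ActiveSelect procedure of [9]. It does not know $D$, $f^*$ or $\eta$, and it requests at most $2n$ labels.

> **Strategy 3: Activizer for bounded noise**
>
> **Input:** $n$, the class $\mathcal H$ and a passive algorithm $\mathcal A$.
>
> 1. Run Active-LS with budget $n$. Apply $\mathcal A$ to each stored sample, obtaining $N\le1+(d+1)J$ candidates.
> 2. For each pair of candidates $g,g'$, draw $2^n$ fresh points. Request the labels of the first $\lfloor n/N^2\rfloor$ points on which $g\ne g'$. Let $\hat q(g,g')$ be the fraction of these on which $g$ errs, and let $\hat q(g',g)=1-\hat q(g,g')$. If there are not enough such points, set both values to $1/2$.
> 3. Return a candidate $\hat g$ that minimizes $\max_{g'}\hat q(\hat g,g')$.

**Theorem 13.** *Let $\mathcal H$ be a VC class. For all $D$, $f^*\in\mathcal H$, $\eta<1/2$ and $K\ge1$, there is an $n_0$ such that every passive algorithm $\mathcal A$ and every $n\ge n_0$ satisfy*
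$$\sup_{P\in\mathcal P}\mathbb E\operatorname{ex}(\hat g)\le2\sup_{m\ge Kn}e_{\mathcal A}(m)+e^{-\sqrt n}.$$
*Consequently, let $\Lambda_{\mathcal A}(\epsilon)$ be the least $m_0$ with $e_{\mathcal A}(m)\le\epsilon$ for all $m\ge m_0$. If $\Lambda_{\mathcal A}$ is finite and $\Lambda_{\mathcal A}(\epsilon)/\ln^2(1/\epsilon)\to\infty$, then Strategy 3 reaches expected excess risk $3\epsilon$ on all of $\mathcal P$ with $o(\Lambda_{\mathcal A}(\epsilon))$ labels.*

**Proof.** Fix $P\in\mathcal P$. All constants below are uniform over $\mathcal P$. Choose $I\ge I_0$ with $2^I\ge K$, and let $a$ be given by Lemma 9. Apply Lemma 5 and part 1 of Lemma 7 with $t=cn$ and $c$ small. Together with (9), they show that $\rho(\hat h,f^*)\le r_a/4$ with overwhelming probability. So the conclusion of Lemma 9 holds with overwhelming probability.

Let $G$ be the event that the test for $T_{\kappa,I}$ is passed by a pointwise-competitive classifier, and let $Q$ be the set on which that classifier abstains. Both are determined before $T_{\kappa,I}$ is examined. On $G$, let $T'$ be $T_{\kappa,I}$ with the labels outside $Q$ replaced by those of $f^*$.

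Given the past, $T'$ is an i.i.d. sample from a distribution $P'\in\mathcal P$. By the pointwise inequality in the proof of Lemma 3, excess risk under $P$ is at most excess risk under $P'$. Hence
$$\mathbb E\big[\mathbb 1_G\operatorname{ex}(\mathcal A(T'))\big]\le e_{\mathcal A}(2^In).$$
With overwhelming probability, $G$ holds and $T'$ is a stored sample. A candidate $g^\circ$ of least risk therefore satisfies
$$\mathbb E\operatorname{ex}(g^\circ)\le e_{\mathcal A}(2^In)+e^{-cn}. \tag{10}$$

Let $q(g,g')=P(g(X)\ne Y\mid g(X)\ne g'(X))$, so that
$$R(g)-R(g')=\rho(g,g')\big(2q(g,g')-1\big).$$
Put $\lambda=(1-2\eta)/12$. Since $N=O(\ln n)$, the Hoeffding and Chernoff bounds give the following, except with probability $\exp(-\Omega(n/\ln^2n))$. Each pair with enough points has $|\hat q-q|\le\lambda$, and each other pair is at distance at most $2^{-n/2}$.

On this event, $\hat q(g^\circ,g')\le1/2+\lambda$ for all $g'$, and so $\hat q(\hat g,g^\circ)\le1/2+\lambda$. If the pair $\hat g,g^\circ$ had enough points, then by (9),
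$$\operatorname{ex}(\hat g)-\operatorname{ex}(g^\circ)\le4\lambda\,\rho(\hat g,g^\circ)\le\tfrac13\big(\operatorname{ex}(\hat g)+\operatorname{ex}(g^\circ)\big).$$
Otherwise their risks differ by at most $2^{-n/2}$. In both cases $\operatorname{ex}(\hat g)\le2\operatorname{ex}(g^\circ)+2^{-n/2}$. We take expectations and use (10). For large $n$, the additive terms sum to at most $e^{-\sqrt n}$. The statement about label complexity follows as in Corollary 12. ∎

## 8. Concluding Remarks

We showed that, for every VC class and every distribution, a learner with $n$ label requests eventually matches the ERM guarantee for $Kn$ random examples, however large $K$ is. The price is a constant factor in the excess risk and an exponentially small failure term.

Three properties make this possible. Labels imputed by a pointwise-competitive classifier preserve inequality (1). The local search combines several training samples when only one of them is reliable. Its remaining error is of a kind that passive sampling also incurs. The search is similar in spirit to Ekeland's variational principle [5], since it looks for a point that nearby proposals improve only slightly, at every scale.

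The results are asymptotic and concern labels only. They give no rate at which the ratio of label complexities tends to zero, and our strategies are neither computationally efficient nor economical with unlabeled data.

Two stronger benchmarks would be interesting to study. When there are many optimal classifiers, each hypothesis could be compared with the nearest one, rather than with a fixed $f^*$. Our proof does not give this, because the constants in Lemma 4 need not be uniform over the optimal classifiers. One could also ask for a strict improvement, on every distribution, over every passive learner that must certify its own accuracy before it stops.

## Appendix A

**Proof of Lemma 2.** Write $\rho=\rho(h,f^*)$ and $\Delta=\operatorname{ex}(h)\le\rho$. On a random example, the loss of $h$ minus the loss of $f^*$ is a variable $Z\in\{-1,0,1\}$. It equals $\pm1$ with probabilities $p_\pm=(\rho\pm\Delta)/2$. The Hellinger affinity between the laws of $Z$ and $-Z$ is
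$$1-\rho+2\sqrt{p_+p_-}=1-\frac{\Delta^2}{(\sqrt{p_+}+\sqrt{p_-})^2}\ge1-\frac{\Delta^2}\rho.$$
Let $\mu$ be the law of $m$ independent copies of $Z$, and let $\mu'$ be the law of their negatives. By symmetry and Le Cam's inequality,
$$2\mu\Big(\sum_iz_i\le0\Big)\ge\mu\Big(\sum_iz_i\le0\Big)+\mu'\Big(\sum_iz_i>0\Big)\ge\sum_z\min\{\mu(z),\mu'(z)\}\ge\frac12\Big(1-\frac{\Delta^2}\rho\Big)^{2m}.$$
Finally, $\Delta^2/\rho\le\Delta\le1/2$, and $1-x\ge e^{-2x}$ for $x\in[0,1/2]$. ∎

**Proof of Lemma 5.** The initial sample takes $\lceil n/4\rceil$ labels. Step 3 takes at most $(d+1)\sum_i\alpha_i2^in=n/4$ labels in total. At level $j$ there are at most $(d+2)j$ stored samples, and hence at most $8(d+2)j$ gain estimates. These take at most
$$\sum_{j=1}^J8(d+2)j\,n_j\le\frac{2n}9+8(d+2)J^2$$
labels. The total is below $n$ for large $n$.

By the VC inequality, the pool is inaccurate with probability at most $n^{O(d)}e^{-\Omega(n)}$. This is at most $e^{-cn}$ for a suitable $c\le1$ and large $n$, and hence at most $e^{-t}$ for $t\le cn$. Lemma 1 with $r=1$ gives the bound on $\operatorname{ex}(h_0)$, except with probability $e^{-t}$.

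Consider a gain estimate at level $j$. Condition on the pool, its labels and the past. The estimate is an average of $n_j$ independent variables in $[-r_j,r_j]$, whose mean is the empirical gain on $U$. Put $t_j=t+\ln(16(d+2)j2^j)$. By Hoeffding's inequality, except with probability $2e^{-t_j}$, the estimate differs from its mean by at most
$$r_j\sqrt{2t_j/n_j}\le16^{-j}\sqrt{32(d+2)t_j/n}.$$
Over all estimates, these failure probabilities sum to at most $e^{-t}$.

An accurate pool adds at most $n^{-3}$ to each error. Since $12^j\le32^J\le32n^2$, this is at most $32\cdot12^{-j}/\sqrt n$. Also, $t_j$ is at most $jt$ times a constant depending on $d$, and $\sqrt j\,(12/16)^j$ is bounded. Each error is therefore at most $\xi_j$ when $C_1$ is large enough. ∎
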